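\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newenvironment{msc}{\begin{center}
\begin{minipage}[c]{13.4cm} {\bf MSC 2010:}} {\end{minipage}
\end{center}}

\begin{document}

\title{A short proof of the Euler--Lagrange equation\\
for fractional problems with indefinite integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the necessary optimality condition of Almeida,
Pooseh and Torres for Lagrangians that contain a Caputo derivative,
a fractional integral and an indefinite integral. At a minimizer, the first
variation in the direction $\max\{x-s,0\}$ is an affine function of $s$,
and its second derivative is the Euler--Lagrange expression. Neither
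fractional integration by parts nor any form of the fundamental lemma is used.
The existence of the Riemann--Liouville derivative in the equation
is part of the conclusion. Natural boundary conditions and higher-order
problems are treated in the same way.
\end{abstract}

\begin{msc}
49K05, 26A33.
\end{msc}


\section{Introduction}

Euler found the equation that bears his name by moving one vertex of a polygon.
He also studied Lagrangians that contain an indefinite integral
(see \cite{Fraser}, and \cite{Gregory} for a modern treatment).
Almeida, Pooseh and Torres \cite{APT} carried such problems over to the
fractional calculus, and their main result \cite[Theorem~1]{APT} is the
corresponding Euler--Lagrange equation. Here we show that it
follows in a few lines from polygonal variations with a single corner.

Our notation is that of \cite{APT}; a general reference is \cite{Kilbas}.
For $\gamma>0$, the Riemann--Liouville integrals of a function $f$ on $[a,b]$ are
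$$
{_aI_x^\gamma}f(x)=\int_a^x \frac{(x-t)^{\gamma-1}}{\Gamma(\gamma)}f(t)\,dt
\quad\mbox{and}\quad
{_xI_b^\gamma}f(x)=\int_x^b \frac{(t-x)^{\gamma-1}}{\Gamma(\gamma)}f(t)\,dt,
$$
and ${_xI_b^0}$ is the identity. For $n-1<\alpha<n$, the left Caputo derivative
and the right Riemann--Liouville derivative are
$$
{^C_aD_x^\alpha}f={_aI_x^{n-\alpha}}f^{(n)}
\quad\mbox{and}\quad
{_xD_b^\alpha}f=\left(-\frac{d}{dx}\right)^n{_xI_b^{n-\alpha}}f,
$$
with one-sided derivatives at the endpoints. We write $u_+=\max\{u,0\}$.
Beyond these definitions we need one elementary rule: if $f$ is continuous
and $\gamma\geq0$, then ${_xI_b^\gamma}f$ is continuous and
\begin{equation}
\label{rule}
-\frac{d}{dx}\,{_xI_b^{\gamma+1}}f(x)={_xI_b^{\gamma}}f(x),\qquad x\in[a,b].
\end{equation}
This is clear for $\gamma=0$. For $\gamma>0$, continuity is seen from
the substitution $t=x+(b-x)u$, $0\leq u\leq 1$, and \eqref{rule} is the derivative of
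$$
\int_x^b {_sI_b^\gamma}f(s)\,ds
=\int_x^b f(t)\int_x^t\frac{(t-s)^{\gamma-1}}{\Gamma(\gamma)}\,ds\,dt
={_xI_b^{\gamma+1}}f(x).
$$

Fractional Euler--Lagrange equations go back to Riewe \cite{Riewe};
for Caputo derivatives see \cite{Agrawal}. The proofs known to us have
two stages after the first variation is computed. The fractional operators are
moved off an arbitrary variation by integration by parts, and the variation
is then removed by a fundamental lemma. In \cite{APT} the first stage
takes five identities, two of which presuppose that certain right
Riemann--Liouville derivatives exist. For Lagrangians without the two integral
arguments, such a presupposition can be avoided with a fractional
du~Bois-Reymond lemma; see \cite{LazoTorres}, the correction in \cite{Ferreira},
and \cite{Yusubov}. The shortest rigorous argument that we know is that of
Bourdin and Idczak \cite[Theorem~1]{BourdinIdczak}, applied to Caputo
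derivatives in \cite[Theorem~3.1]{BourdinFerreira}. It combines integration
by parts for fractional integrals, a classical integration by parts,
and the classical du~Bois-Reymond lemma.

Our contribution is to dispense with both stages. The left fractional operators
send the ramp $(x-s)_+$ to the kernels of right fractional integrals, so the first
variation along a ramp can be read off from the definitions.
The ingredients have a history. Polygonal variations are a classical
tool (see, e.g., \cite{Frink}), and evaluating a linear functional on truncated
powers is the idea behind the Peano kernel \cite{Davis}. In fractional problems,
linear splines serve as variations in the numerical method of \cite{PAT},
because their fractional derivatives are explicit, and differences of
truncated powers are used in \cite{BourdinFerreira} for the Legendre condition.
We are not aware of an earlier derivation of the fractional Euler--Lagrange
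equation by differentiating with respect to the position of the corner.

The main theorem is proved in Section~\ref{sec:fund}, where an example also shows
how its statement in \cite{APT} has to be read. The remaining sections are not
needed for that proof. They apply the same computation to free endpoints
(Section~\ref{sec:nat}) and to Caputo derivatives of higher order
(Section~\ref{sec:high}).


\section{The fundamental problem}
\label{sec:fund}

Fix $\alpha\in(0,1)$, $\beta>0$, and $C^1$ functions $L(x,y,v,w,z)$ and
$l(x,y,v,w)$, whose partial derivatives we denote by subscripts.
Let $\mathcal{F}$ be the vector space of absolutely continuous
functions $y:[a,b]\to\mathbb{R}$ for which ${^C_aD_x^\alpha}y$
and ${_aI_x^\beta}y$ exist and are continuous on $[a,b]$. For $y\in\mathcal{F}$ put
$$
\{y\}(x)=\bigl(x,y(x),{^C_aD_x^\alpha}y(x),{_aI_x^\beta}y(x)\bigr),\qquad
z(x)=\int_a^x l\{y\}(t)\,dt,\qquad
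[y](x)=\bigl(\{y\}(x),z(x)\bigr).
$$
The problem of \cite{APT} is
\begin{equation}
\label{problem}
J(y)=\int_a^b L[y](x)\,dx\longrightarrow\min,
\qquad y\in\mathcal{F},\quad y(a)=y_a,\quad y(b)=y_b.
\end{equation}
With a given $y\in\mathcal{F}$ we associate the continuous functions
\begin{equation}
\label{PQR}
\begin{gathered}
p(x)=\int_x^b L_z[y](t)\,dt,\\
P=L_y[y]+p\,l_y\{y\},\qquad Q=L_v[y]+p\,l_v\{y\},\qquad R=L_w[y]+p\,l_w\{y\}.
\end{gathered}
\end{equation}

\begin{theorem}[cf. Theorem~1 of \cite{APT}]
\label{main}
If $y$ solves problem \eqref{problem}, then ${_xD_b^\alpha}Q$ exists
and is continuous on $[a,b]$, and
\begin{equation}
\label{EL}
P(x)+{_xD_b^\alpha}Q(x)+{_xI_b^\beta}R(x)=0\qquad\mbox{for all } x\in[a,b].
\end{equation}
\end{theorem}

\begin{proof}
For $h\in\mathcal{F}$, let $\delta J(h)$ be the derivative of
$J(y+\epsilon h)$ at $\epsilon=0$. The integrands and their
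$\epsilon$-derivatives are continuous in $(x,\epsilon)$, so we may differentiate
under the integral signs. Since
$\int_a^b L_z[y](x)\int_a^x f(t)\,dt\,dx=\int_a^b p(t)f(t)\,dt$
for continuous $f$, the result is
\begin{equation}
\label{var}
\delta J(h)=\int_a^b\left(P\,h+Q\;{^C_aD_x^\alpha}h+R\;{_aI_x^\beta}h\right)dx.
\end{equation}

For $s\in[a,b]$ let $r_s(x)=(x-s)_+$. Direct integration gives
$$
{^C_aD_x^\alpha}r_s(x)=\frac{(x-s)_+^{1-\alpha}}{\Gamma(2-\alpha)}
\quad\mbox{and}\quad
{_aI_x^\beta}r_s(x)=\frac{(x-s)_+^{1+\beta}}{\Gamma(2+\beta)}.
$$
Thus $r_s\in\mathcal{F}$ and, by the definition of the right fractional integral,
\begin{equation}
\label{ramp}
\delta J(r_s)={_sI_b^{2}}P(s)+{_sI_b^{2-\alpha}}Q(s)+{_sI_b^{2+\beta}}R(s).
\end{equation}

The function $h=r_s-\frac{b-s}{b-a}\,r_a$ vanishes at $a$ and at $b$, so
$\delta J(h)=0$ by minimality. Hence $\delta J(r_s)=c\,(b-s)$,
where $c=\delta J(r_a)/(b-a)$. Differentiating \eqref{ramp}
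with the rule \eqref{rule}, we get
\begin{equation}
\label{once}
{_sI_b^{1}}P(s)+{_sI_b^{1-\alpha}}Q(s)+{_sI_b^{1+\beta}}R(s)=c,\qquad s\in[a,b].
\end{equation}
By \eqref{rule} the first and third terms are of class $C^1$ on $[a,b]$.
Therefore so is the second, and applying $-d/ds$ gives \eqref{EL}.
\end{proof}

In \cite{APT} the equation is displayed with $P$, $Q$ and $R$ expanded:
\begin{equation}
\label{split}
L_y[y]+{_xD_b^\alpha}\bigl(L_v[y]\bigr)+{_xI_b^\beta}\bigl(L_w[y]\bigr)
+p\,l_y\{y\}+{_xD_b^\alpha}\bigl(p\,l_v\{y\}\bigr)
+{_xI_b^\beta}\bigl(p\,l_w\{y\}\bigr)=0.
\end{equation}
The existence of the two fractional derivatives is taken for granted there.
Theorem~\ref{main} gives \eqref{split} wherever it has a meaning.

\begin{corollary}
\label{cor}
Let $y$ solve problem \eqref{problem} and let $x\in[a,b]$. If one of the two
fractional derivatives in \eqref{split} exists at $x$, then so does the other,
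and \eqref{split} holds at $x$. In particular, \eqref{split} holds on all of
$[a,b]$ if $L$ or $l$ is independent of $v$.
\end{corollary}

\begin{proof}
The sum of ${_xI_b^{1-\alpha}}(L_v[y])$ and ${_xI_b^{1-\alpha}}(p\,l_v\{y\})$
is the $C^1$ function ${_xI_b^{1-\alpha}}Q$. The two are therefore differentiable
at the same points, and at those points \eqref{split} is \eqref{EL}, by linearity.
\end{proof}

The proviso in Corollary~\ref{cor} cannot be dropped. To hold for every
minimizer and every $x$, equation \eqref{split} must be read with
its two derivatives taken together, as in \eqref{EL}.

\begin{example}
On $[-1,1]$, with $y(-1)=y(1)=0$, take the $C^1$ functions
$$
l=\frac{(x+v)_+^{1+\alpha}}{1+\alpha}
\quad\mbox{and}\quad
L=y^2+z-(1-x)\,l.
$$
Since $\int_{-1}^1z(x)\,dx=\int_{-1}^1(1-x)\,l\{y\}(x)\,dx$, we have
$J(y)=\int_{-1}^1y^2\,dx$, and the unique minimizer is $y=0$. Along it,
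$p\,l_v\{y\}=-L_v[y]=g$, where $g(x)=(1-x)x_+^\alpha$. For $x<0$,
$$
\frac{d}{dx}\,{_xI_1^{1-\alpha}}g(x)
=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1\frac{(1-t)\,t^\alpha}{(t-x)^{1+\alpha}}\,dt,
$$
which tends to $+\infty$ as $x\uparrow0$, by monotone convergence.
By the mean value theorem, the continuous function ${_xI_1^{1-\alpha}}g$
is not differentiable at $0$. So neither fractional derivative in \eqref{split}
exists at $0$. Equation \eqref{EL} holds everywhere, with $P=Q=R=0$.
\end{example}

\begin{remark}
The proof of Theorem~\ref{main} uses only that $\delta J(h)=0$ for the functions
$h=r_s-\frac{b-s}{b-a}r_a$, so it applies to local minimizers
and maximizers as well. For several dependent variables $y_1,\ldots,y_n$,
varying one component at a time gives one equation \eqref{EL} for each of them.
\end{remark}


\section{Natural boundary conditions}
\label{sec:nat}

As in \cite[Section~3]{APT}, we now drop the boundary conditions
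and let the terminal time vary:
\begin{equation}
\label{free}
J(y,T)=\int_a^T L[y](x)\,dx\longrightarrow\min,
\qquad (y,T)\in\mathcal{F}\times[a,b].
\end{equation}
In this section $p$, $P$, $Q$ and $R$ are given by \eqref{PQR}
with $T$ in place of $b$. The only variation needed besides the ramps is a constant.

\begin{theorem}
\label{natural}
If $(y,T)$ solves problem \eqref{free} and $T>a$, then
$$
P+{_xD_T^\alpha}Q+{_xI_T^\beta}R=0\ \mbox{ on } [a,T]
\qquad\mbox{and}\qquad
\left[{_xI_T^{1-\alpha}}Q(x)\right]_{x=a}=0.
$$
If moreover $T<b$, then $L[y](T)=0$.
\end{theorem}

\begin{proof}
Keep $T$ fixed. Formula \eqref{var} holds with $T$ in place of $b$, and now
$\delta J(h)=0$ for all $h\in\mathcal{F}$. The proof of Theorem~\ref{main}
gives the Euler--Lagrange equation on $[a,T]$, and \eqref{once} with $c=0$.
The choice $h\equiv1$ gives
$$
\left[{_sI_T^{1}}P(s)+{_sI_T^{1+\beta}}R(s)\right]_{s=a}=0.
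$$
Subtracting this from \eqref{once} at $s=a$, we obtain the condition on $Q$.
Finally, $L[y](T)$ is the derivative of $J(y,\cdot)$ at $T$,
which vanishes at an interior minimum.
\end{proof}

\begin{remark}
The restriction $a<T<b$ for the last condition is implicit in \cite{APT}.
The Lagrangians $L\equiv1$ and $L\equiv-1$ show that it is needed.
\end{remark}


\section{Higher order Caputo derivatives}
\label{sec:high}

Let $\alpha_k\in(k-1,k)$ for $k=1,\ldots,n$. Following \cite[Section~6]{APT},
we replace the argument $v$ of $L$ and $l$ by $(v_1,\ldots,v_n)$,
evaluated at $v_k={^C_aD_x^{\alpha_k}}y$. The class $\mathcal{F}^n$ consists
of the $y\in C^{n-1}[a,b]$ such that $y^{(n-1)}$ is absolutely continuous and these
Caputo derivatives and ${_aI_x^\beta}y$ are continuous. We keep $p$, $P$ and $R$
from \eqref{PQR}, and put $Q_k=L_{v_k}[y]+p\,l_{v_k}\{y\}$.

\begin{theorem}
\label{higher}
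Let $y$ minimize $J$ among the functions in $\mathcal{F}^n$ with prescribed values
of $y,\ldots,y^{(n-1)}$ at $a$ and at $b$. Then
$S=\sum_{k=1}^n{_xI_b^{n-\alpha_k}}Q_k$ is of class $C^n$ on $[a,b]$, and
\begin{equation}
\label{ELn}
P(x)+(-1)^nS^{(n)}(x)+{_xI_b^\beta}R(x)=0\qquad\mbox{for all } x\in[a,b].
\end{equation}
\end{theorem}

\begin{proof}
This time let $r_s(x)=(x-s)_+^n/n!$. By the Beta integral,
$$
{^C_aD_x^{\alpha_k}}r_s(x)=\frac{(x-s)_+^{n-\alpha_k}}{\Gamma(n+1-\alpha_k)}
\quad\mbox{and}\quad
{_aI_x^\beta}r_s(x)=\frac{(x-s)_+^{n+\beta}}{\Gamma(n+1+\beta)},
$$
so $r_s\in\mathcal{F}^n$. Formula \eqref{var}, whose middle term is now
$\sum_kQ_k\,{^C_aD_x^{\alpha_k}}h$, yields
$$
\delta J(r_s)={_sI_b^{n+1}}P(s)+\sum_{k=1}^n{_sI_b^{n+1-\alpha_k}}Q_k(s)
+{_sI_b^{n+1+\beta}}R(s).
$$
Choose polynomials $q_0,\ldots,q_{n-1}$ with $q_j^{(i)}(a)=0$ and
$q_j^{(i)}(b)=\delta_{ij}$ for $0\leq i<n$. The function
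$$
h=r_s-\sum_{j=0}^{n-1}\frac{(b-s)^{n-j}}{(n-j)!}\,q_j
$$
vanishes at $a$ and $b$ together with its first $n-1$ derivatives, so $\delta J(h)=0$.
Hence $\delta J(r_s)$ is a polynomial in $s$ of degree at most $n$.
By \eqref{rule}, ${_sI_b^{n}}P+S+{_sI_b^{n+\beta}}R$ is then a polynomial
of degree less than $n$, and its first and third terms are of class $C^n$.
Therefore $S\in C^n$, and applying $(-d/ds)^n$ gives \eqref{ELn}.
\end{proof}

\begin{remark}
For continuous $f$, the rule \eqref{rule} shows that
$(-d/dx)^n\,{_xI_b^{n-\alpha_k}}f={_xD_b^{\alpha_k}}f$ whenever
the right-hand side exists. So, when the individual derivatives exist,
$$
(-1)^nS^{(n)}=\sum_{k=1}^n{_xD_b^{\alpha_k}}\bigl(L_{v_k}[y]\bigr)
+\sum_{k=1}^n{_xD_b^{\alpha_k}}\bigl(p\,l_{v_k}\{y\}\bigr),
$$
and \eqref{ELn} is the higher-order equation of \cite[Section~6]{APT}.
\end{remark}


\end{document}
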